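\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fv}{\mathfrak{v}}
\newcommand{\fw}{\mathfrak{w}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
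\newcommand{\spro}[1]{\langle #1\rangle}

\title{On a short construction of uncountably many\\
realization functions of non-global local minima\\
for shallow ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-global local minima of the risk are a basic obstacle in the analysis of
gradient methods for artificial neural networks (ANNs) with rectified linear unit
(ReLU) activation. Ibragimov, Jentzen, Kr\"oger, and Riekert found, in every input
dimension, a Lipschitz continuous target function for which shallow ReLU ANNs of
every width at least two have uncountably many realization functions of local
minimum points whose excess risk is larger than a prescribed number. Their proof
determines the rank and the sign of the Hessian along a manifold of critical points.

Our first and principal result is a proof of this theorem by one integration by
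parts, one completion of a square, and Fubini's theorem. The risk is never
differentiated. The proof also gives more: the target function is infinitely
differentiable, and width one is included.

Our second result is a short proof, from the same point of view, of their
complementary finiteness theorem for one neuron and piecewise polynomial target
functions.
\end{abstract}

\tableofcontents

\section{Introduction}

Artificial neural networks (ANNs) with rectified linear unit (ReLU) activation are
usually trained by variants of gradient descent, whose continuous-time model is the
gradient flow (GF). For shallow ANNs, a continuous target function, and an
absolutely continuous input distribution, the risk along a bounded GF trajectory
tends to a critical value (see Jentzen \& Riekert~\cite[Theorem~1.1]{JRflow}; cf.\
also Eberle et al.~\cite{Eberle}). One would therefore like to know which functions
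an ANN can realize at critical points and, above all, at non-global local minimum
points.

Such points are known to occur in many situations. For Gaussian inputs and
student-teacher problems we refer to Safran \& Shamir~\cite{Safran} and Zimmermann
et al.~\cite[Theorem~11]{Zimmermann}. Cheridito et al.~\cite{Cheridito} classify the
critical points for affine target functions of one variable, and Christof \&
Kowalczyk~\cite{Christof} obtain a continuum of non-global local minimum points in
parameter space for every non-affine target function. Jentzen \&
Riekert~\cite{JRlocal} construct local minimum points on a hierarchy of risk levels.
More recently, Huang et al.~\cite{Huang} have given one polynomial target function in
three variables for which every positive number of break planes up to the width
occurs at a non-global local minimum point.

Many parameter vectors describe the same function, so a continuum of local minimum
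points need not produce a continuum of realization functions. That the latter can
occur is the main theorem of Ibragimov et al.~\cite[Theorem~1.1]{IJKR}. Their
proof, in \cite[Sections~2--4]{IJKR}, is the only one we know of. It starts from an
explicit target function with three pieces and verifies that a certain set of
parameters is a submanifold of critical points. It then computes the Hessian of the
risk, finds its rank and sign by Schur complements, and deduces local minimality in
a tubular neighborhood. A comparison with a two-neuron ANN and a rescaling finally
produce the risk gap.

The purpose of this article is to replace these steps by one identity. We prescribe
the best risk that one neuron with breakpoint $q$ can attain, as a function of $q$,
and read off a target function by differentiating twice. A plateau of the prescribed
function gives the local minimum points, and a deep well elsewhere gives the risk
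gap. This leads to the following statement, in which $y_+=\max\{y,0\}$ and a local
minimum point is a point which minimizes the function on some neighborhood.

\begin{theorem}\label{thm:main}
Let $d\in\N$ and $\delta,a,b\in\R$ with $a<b$. For $\fh\in\N=\{1,2,\dots\}$ put
$\fd_\fh=d\fh+2\fh+1$, write the elements of $\R^{\fd_\fh}$ as
$\theta=(\fw,\fb,\fv,\fc)\in\R^{\fh\times d}\times\R^\fh\times\R^\fh\times\R$, and
define the realization function $\cN^\theta_\fh\colon[a,b]^d\to\R$ and the risk with
respect to a continuous function $f$ by
\begin{equation}
\cN^\theta_\fh(x)=\fc+\sum_{i=1}^{\fh}\fv_i\Bigl(\fb_i+\sum_{j=1}^d\fw_{i,j}x_j\Bigr)_+,
\qquad
\cR_{f,\fh}(\theta)=\int_{[a,b]^d}\abs{\cN^\theta_\fh(x)-f(x)}^2\dd x.
\end{equation}
Then there is $f\in C^\infty(\R^d,\R)$ such that for every $\fh\in\N$ the set
\begin{equation}\label{eq:set}
\Bigl\{\cN^\theta_\fh\colon \theta\text{ is a local minimum point of }\cR_{f,\fh}
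\text{ and }\cR_{f,\fh}(\theta)>\delta+\inf_{\vartheta\in\R^{\fd_\fh}}\cR_{f,\fh}(\vartheta)\Bigr\}
\end{equation}
is uncountable.
\end{theorem}

Theorem~\ref{thm:main} is proved in Subsection~\ref{subsec:main}. It contains
\cite[Theorem~1.1]{IJKR}, which asserts the same for $\fh\ge2$ and for an $f$ that
is Lipschitz continuous on $[a,b]^d$.

From \cite{IJKR} we keep the shape of the example: the target function depends on
one coordinate, one neuron has a sliding breakpoint, and all other neurons are
inactive (see Remark~\ref{rem:comparison}; for inactive neurons cf.\ also
\cite[Proposition~2.12]{JRlocal}). Eliminating the linear parameters of a least
squares problem is the variable projection idea of Golub \& Pereyra~\cite{Golub}.
That integration against a ReLU function undoes two derivatives is Taylor's formula,
a familiar tool for univariate ANNs (see, e.g., Savarese et al.~\cite{Savarese}).
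Huang et al.~\cite[Section~4.2]{Huang} also design a target function through its
inner products with neurons and place breakpoints slice by slice, as part of a
Hessian analysis. What we add is that the reduced risk can be prescribed, and that
the resulting lower bound, applied on every line parallel to the first axis, proves
local minimality in all dimensions.

The quantities used in this construction also explain quickly why it fails for
piecewise polynomial target functions if $d=\fh=1$. We thereby recover the second
theorem of Ibragimov et al.~\cite[Theorem~1.2]{IJKR}, which reads as follows.

\begin{theorem}\label{thm:finite}
Let $a<b$ be real numbers and let $f\in C([a,b],\R)$ be a polynomial on each of
finitely many closed intervals of positive length which cover $[a,b]$. Let
$\cA_\infty(y)=y_+$ and let $\cA_r\in C^1(\R,\R)$, $r\in\N$, be such that
$\cA_r\to\cA_\infty$ and $\cA_r'\to\ind_{(0,\infty)}$ pointwise and
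$\sup_{r\in\N}\abs{\cA_r'}$ is bounded on bounded sets. For $r\in\N\cup\{\infty\}$,
$\theta\in\R^4$, $x\in[a,b]$ put
\begin{equation}
\cN_r^\theta(x)=\theta_4+\theta_3\cA_r(\theta_2+\theta_1x),\qquad
\cR_r(\theta)=\int_a^b\abs{\cN_r^\theta(y)-f(y)}^2\dd y,
\end{equation}
and put $\cG(\theta)=\lim_{r\to\infty}(\nabla\cR_r)(\theta)$ (the limit exists by
Lemma~\ref{lem:gradient}). Then
\begin{enumerate}[label=(\roman*)]
\item\label{it:crit} the set $\{\cN^\theta_\infty\colon\cG(\theta)=0\}$ is finite,
\item\label{it:min} the set $\{\cN^\theta_\infty\colon\theta\text{ is a local minimum point of }\cR_\infty\}$
is finite, and
\item\label{it:flow} there is $\varepsilon>0$ such that
$\lim_{t\to\infty}\cR_\infty(\Theta_t)=\inf\cR_\infty$ for every solution
$\Theta\colon[0,\infty)\to\R^4$ of $\Theta_t=\Theta_0-\int_0^t\cG(\Theta_\tau)\dd\tau$
with $\liminf_{t\to\infty}\abs{\Theta_t}<\infty$ and
$\cR_\infty(\Theta_0)\le\varepsilon+\inf\cR_\infty$.
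\end{enumerate}
\end{theorem}

Two sections follow. Section~\ref{sec:main} contains the entire proof of
Theorem~\ref{thm:main}. Section~\ref{sec:finite}, which is not needed for that proof,
establishes Theorem~\ref{thm:finite}. Neither section relies on a result from the
articles cited above.

\section{On uncountably many realization functions for a smooth target function}
\label{sec:main}

We fix notation for a single neuron in Setting~\ref{set:neuron}, prove the identity
on which everything rests in Lemma~\ref{lem:identity}, and deduce
Theorem~\ref{thm:main} in Subsection~\ref{subsec:main}.

\subsection{Normalized neurons}

\begin{setting}\label{set:neuron}
Let $a<b$ be real numbers, let $\spro{\cdot,\cdot}$ and $\norm{\cdot}$ be the inner
product and the norm of $L^2([a,b])$, and for $q\in(a,b)$, $t\in[a,b]$ put
\begin{equation}
\phi_q(t)=(t-q)_+,\qquad m(q)=\frac{\spro{\phi_q,1}}{b-a},\qquad
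s(q)=\norm{\phi_q-m(q)},\qquad u_q=\frac{\phi_q-m(q)}{s(q)}.
\end{equation}
\end{setting}

Here $s(q)>0$ because $\phi_q$ is not constant, and $u_q$ is a unit vector orthogonal
to the constants. The function $s$ is infinitely differentiable on $(a,b)$, since it
is positive and its square is the polynomial
\begin{equation}\label{eq:S}
S(q)=\frac{(b-q)^3}{3}-\frac{(b-q)^4}{4(b-a)}.
\end{equation}

\subsection{Target functions with a prescribed risk profile}

\begin{lemma}\label{lem:identity}
Assume Setting~\ref{set:neuron}, let $\chi\in C^\infty((a,b),\R)$ have compact
support, and let $g\in C^\infty(\R,\R)$ be the extension of $(\chi s)''$ by zero.
Then all $q\in(a,b)$ and $\alpha,\beta\in\R$ satisfy
\begin{equation}\label{eq:identity}
\norm{\alpha+\beta u_q-g}^2=\norm{g}^2-\chi(q)^2+(b-a)\alpha^2+(\beta-\chi(q))^2.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
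The function $F=\chi s$ vanishes near $a$ and near $b$. Hence $\spro{g,1}=0$, and
integration by parts gives
\begin{equation}
\spro{g,\phi_q}=\int_q^b(t-q)F''(t)\dd t=-\int_q^bF'(t)\dd t=\chi(q)s(q).
\end{equation}
Therefore $\spro{g,u_q}=\chi(q)$. Since $\norm{u_q}=1$ and $\spro{u_q,1}=0$, both
sides of \eqref{eq:identity} expand to
$\norm{g}^2+(b-a)\alpha^2+\beta^2-2\beta\chi(q)$.
\end{proof}

\subsection{On a plateau of non-global local minimum points}
\label{subsec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a nonempty open interval $J$ with $\overline{J}\subseteq(a,b)$ and a point
$p\in(a,b)\setminus\overline{J}$. Adding two bump functions with disjoint supports,
we obtain a compactly supported $\chi\in C^\infty((a,b),\R)$ with
\begin{equation}\label{eq:chi}
\chi=1\text{ on }J\qquad\text{and}\qquad(b-a)^{d-1}\bigl(\chi(p)^2-1\bigr)>\delta.
\end{equation}
Let $g$ be as in Lemma~\ref{lem:identity} and put $f(x)=g(x_1)$.

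Let $\fh\in\N$. For $q\in(a,b)$ let $\theta^q\in\R^{\fd_\fh}$ have the entries
\begin{equation}
\fw_{1,1}=1,\quad\fb_1=-q,\quad\fv_1=\frac{\chi(q)}{s(q)},\quad\fc=-\fv_1m(q),
\quad\fb_i=-1\quad(2\le i\le\fh),
\end{equation}
all other entries being zero. Then $\cN^{\theta^q}_\fh(x)=\chi(q)u_q(x_1)$, and
\eqref{eq:identity} yields
\begin{equation}\label{eq:value}
\cR_{f,\fh}(\theta^q)=(b-a)^{d-1}\bigl(\norm{g}^2-\chi(q)^2\bigr).
\end{equation}
By \eqref{eq:chi}, every $q\in J$ thus satisfies
$\cR_{f,\fh}(\theta^q)>\delta+\cR_{f,\fh}(\theta^p)\ge\delta+\inf\cR_{f,\fh}$.
Moreover, the functions $\cN^{\theta^q}_\fh(x)=u_q(x_1)$, $q\in J$, are pairwise
different, because $q$ is the only breakpoint of $u_q$.

It remains to show that $\theta^q$ is a local minimum point for every $q\in J$. As
$[a,b]^d$ is bounded and $J$ is open, $\theta^q$ has a neighborhood $U$ such that all
$\theta=(\fw,\fb,\fv,\fc)\in U$ and $x\in[a,b]^d$ satisfy
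\begin{equation}
\fw_{1,1}>0,\qquad
\rho:=-\frac{\fb_1+\sum_{j=2}^d\fw_{1,j}x_j}{\fw_{1,1}}\in J,\qquad
\fb_i+\sum_{j=1}^d\fw_{i,j}x_j<0\quad(2\le i\le\fh).
\end{equation}
Fix $\theta\in U$ and $x_2,\dots,x_d\in[a,b]$. As a function of $x_1$, the realization
$\cN^\theta_\fh$ then equals $\fc+\fv_1\fw_{1,1}\phi_\rho$, which has the form
$\alpha+\beta u_\rho$. Since $\chi(\rho)=1$, identity \eqref{eq:identity} shows that
\begin{equation}
\int_a^b\abs{\cN^\theta_\fh(x)-f(x)}^2\dd x_1\ge\norm{g}^2-1.
\end{equation}
Integrating over $x_2,\dots,x_d$ (if $d>1$) and using \eqref{eq:value}, we obtain
$\cR_{f,\fh}(\theta)\ge\cR_{f,\fh}(\theta^q)$. So the set \eqref{eq:set} contains the
uncountably many functions $\cN^{\theta^q}_\fh$, $q\in J$.
\end{proof}

\begin{remark}[Comparison with the original example]\label{rem:comparison}
For $[a,b]=[0,1]$ we have $s(q)^2=(1-q)^3(1+3q)/12$, and hence
\begin{equation}
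\frac{s''(q)}{\sqrt{48}}=\frac{3q^2-1}{4(1-q)^{1/2}(1+3q)^{3/2}}.
\end{equation}
This is the middle piece of the target function in \cite[(4.1)]{IJKR}, and the
realization functions found there are $u_q/\sqrt{48}$. On the plateau the two examples
thus agree up to a constant factor. The cutoff $\chi$ takes the place of the two outer
pieces and of the integral identities which they have to satisfy. Since
$\chi(p)=\spro{g,u_p}$ may be any sufficiently large number, we also obtain uncountably
many target functions, as in \cite[Corollary~4.10]{IJKR}.
\end{remark}

\section{On finitely many realization functions for piecewise polynomial target functions}
\label{sec:finite}

The heart of this section is Proposition~\ref{prop:finite}. We distinguish the same
cases as \cite[Section~5]{IJKR}, but settle the main one by observing that the
polynomial $S$ in \eqref{eq:S} is not a constant multiple of a square.
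Lemma~\ref{lem:gradient} and Lemma~\ref{lem:flow} are known (see
\cite[Section~2]{IJKR}, \cite{JRflow}, and \cite{Eberle}), and we prove them to keep the
article self-contained. The proof of Lemma~\ref{lem:flow} adapts the energy and
semicontinuity argument of \cite{JRflow}.

\subsection{The generalized gradient for one neuron}

\begin{setting}\label{set:one}
Assume Setting~\ref{set:neuron} and the hypotheses of Theorem~\ref{thm:finite},
abbreviate $\cN^\theta=\cN^\theta_\infty$ and $\cR=\cR_\infty$, and for
$\theta\in\R^4$, $x\in[a,b]$ put
$I^\theta=\{y\in[a,b]\colon\theta_2+\theta_1y>0\}$ and
\begin{equation}
D^\theta(x)=\bigl(\theta_3x\ind_{I^\theta}(x),\ \theta_3\ind_{I^\theta}(x),\
(\theta_2+\theta_1x)_+,\ 1\bigr)\in\R^4.
\end{equation}
\end{setting}

\begin{lemma}\label{lem:gradient}
Assume Setting~\ref{set:one} and let $\theta\in\R^4$. Then the limit $\cG(\theta)$
exists and
\begin{equation}\label{eq:G}
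\cG(\theta)=2\int_a^b\bigl(\cN^\theta(x)-f(x)\bigr)D^\theta(x)\dd x.
\end{equation}
Moreover, $\cG(\theta)=0$ if $\theta$ is a local minimum point of $\cR$ or if there
are $\theta^k\to\theta$ with $\cG(\theta^k)\to0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gradient}]
Since $\cA_r(0)\to0$, both $\cA_r$ and $\cA_r'$ are bounded on bounded sets, uniformly
in $r$. Differentiating $\cR_r$ under the integral sign and letting $r\to\infty$
therefore gives \eqref{eq:G} by dominated convergence.

If $(\theta_1,\theta_2)\ne0$, then $\theta_2+\theta_1x$ vanishes for at most one $x$.
As $\cN^\theta(x)$ is locally Lipschitz continuous in $\theta$, uniformly in $x$,
dominated convergence shows that $\cG$ is continuous at $\theta$ and that its components
are the partial derivatives of $\cR$ at $\theta$. If $(\theta_1,\theta_2)=0$, then the
first three components of $\cG(\theta)$ vanish, while the fourth component of $\cG$ is
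continuous and equals $\partial\cR/\partial\theta_4$ everywhere. In both cases the last
assertion follows.
\end{proof}

\subsection{Realization functions of critical points}

\begin{proposition}\label{prop:finite}
Assume Setting~\ref{set:one}. Then $\{\cN^\theta\colon\cG(\theta)=0\}$ is finite.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Let $\bar f$ be the mean of $f$ and let $\cG(\theta)=0$. By \eqref{eq:G}, the mean of
$\cN^\theta$ is $\bar f$. This determines $\cN^\theta$ if it is constant. Otherwise
$\beta=\theta_1\theta_3\neq0$, and \eqref{eq:G} shows that
\begin{equation}\label{eq:orth}
\spro{\cN^\theta-f,1}=0\qquad\text{and}\qquad
\spro{\cN^\theta-f,\ell\,\ind_{I^\theta}}=0\quad\text{for every affine function }\ell.
\end{equation}
Put $q=-\theta_2/\theta_1$. If $q\notin(a,b)$, then $(a,b)\subseteq I^\theta$, because
$\cN^\theta$ is not constant. In this case \eqref{eq:orth} identifies $\cN^\theta$ as the
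orthogonal projection of $f$ onto the affine functions.

We show that \eqref{eq:orth} leaves only finitely many possibilities with $q\in(a,b)$.
Reflecting both $f$ and $\cN^\theta$ by $x\mapsto a+b-x$ preserves \eqref{eq:orth} and
changes the sign of $\theta_1$, so it suffices to treat $\theta_1>0$. Then
$I^\theta=(q,b]$ and $\cN^\theta=\bar f+\beta(\phi_q-m(q))$. The function
$F(y)=\int_y^b(t-y)(f(t)-\bar f)\dd t$ satisfies $F''=f-\bar f$, so it is $C^2$ and
piecewise polynomial. We have
\begin{equation}
\begin{aligned}
\spro{\phi_q-m(q),\phi_q}&=S(q), & \spro{f-\bar f,\phi_q}&=F(q),\\
\spro{\phi_q-m(q),\ind_{(q,b]}}&=-\tfrac12S'(q),\qquad &
\spro{f-\bar f,\ind_{(q,b]}}&=-F'(q).
\end{aligned}
\end{equation}
Hence \eqref{eq:orth} gives $\beta S(q)=F(q)$ and $\beta S'(q)=2F'(q)$. As $S(q)>0$, the
breakpoint $q$ determines $\beta$ and thus $\cN^\theta$, and it satisfies
\begin{equation}\label{eq:q}
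F(q)\ne0\qquad\text{and}\qquad2F'(q)S(q)=F(q)S'(q).
\end{equation}
Suppose that \eqref{eq:q} has infinitely many solutions. Infinitely many of them then lie
in an interval on which $F$ agrees with a polynomial $P$. So $P\ne0$, and $2P'S=PS'$
holds identically. This means that $(P^2/S)'=0$ on $(a,b)$, whence $P^2=cS$ as
polynomials for a constant $c\ne0$. But by \eqref{eq:S} the zero of $S$ at $b$ has order
exactly three, whereas all zeros of $P^2$ have even order. This is a contradiction.
\end{proof}

\subsection{Convergence of the risk along GF trajectories}

\begin{lemma}\label{lem:flow}
Assume Setting~\ref{set:one} and let $\Theta\colon[0,\infty)\to\R^4$ solve
$\Theta_t=\Theta_0-\int_0^t\cG(\Theta_\tau)\dd\tau$ with
$\liminf_{t\to\infty}\abs{\Theta_t}<\infty$. Then $\cR(\Theta_t)$ is non-increasing in $t$
and converges to $\cR(\theta)$ for some zero $\theta$ of $\cG$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
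The path $\Theta$ is continuous and $\cG$ is locally bounded by \eqref{eq:G}, so $\Theta$
is locally Lipschitz continuous. A locally Lipschitz continuous
$\zeta\colon[0,\infty)\to\R$ satisfies $(\zeta_+)'=\ind_{(0,\infty)}(\zeta)\,\zeta'$ at
every $t>0$ at which $\zeta$ and $\zeta_+$ are differentiable, because the zeros of
$\zeta$ are minimum points of $\zeta_+$. For every $x\in[a,b]$ we therefore have
$\frac{\mathrm{d}}{\mathrm{d}t}\cN^{\Theta_t}(x)=-D^{\Theta_t}(x)\cdot\cG(\Theta_t)$ for
almost all $t$. The fundamental theorem of calculus, Fubini's theorem, and \eqref{eq:G}
now give
\begin{equation}
\begin{split}
\cR(\Theta_0)-\cR(\Theta_t)
&=2\int_a^b\!\int_0^t\bigl(\cN^{\Theta_\tau}(x)-f(x)\bigr)
D^{\Theta_\tau}(x)\cdot\cG(\Theta_\tau)\dd\tau\dd x\\
&=\int_0^t\abs{\cG(\Theta_\tau)}^2\dd\tau.
\end{split}
\end{equation}
So the risk is non-increasing and $\int_0^\infty\abs{\cG(\Theta_\tau)}^2\dd\tau<\infty$.
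Choose $t_k\to\infty$ such that $\Theta_{t_k}$ converges to some $\theta$. By the
Cauchy--Schwarz inequality, $\eta_k=\int_{t_k}^{t_k+1}\abs{\cG(\Theta_\tau)}\dd\tau$ tends
to zero. Pick $\tau_k\in[t_k,t_k+1]$ with $\abs{\cG(\Theta_{\tau_k})}\le\eta_k$. Since also
$\abs{\Theta_{\tau_k}-\Theta_{t_k}}\le\eta_k$, Lemma~\ref{lem:gradient} shows that
$\cG(\theta)=0$. Monotonicity and the continuity of $\cR$ yield
$\cR(\Theta_t)\to\cR(\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Item~\ref{it:crit} is Proposition~\ref{prop:finite}, and item~\ref{it:min} follows from it
by Lemma~\ref{lem:gradient}. By item~\ref{it:crit}, $\cR$ takes finitely many values on the
zeros of $\cG$. Choose $\varepsilon>0$ such that none of these values lies in
$(\inf\cR,\varepsilon+\inf\cR]$. For $\Theta$ as in item~\ref{it:flow},
Lemma~\ref{lem:flow} shows that $\lim_{t\to\infty}\cR(\Theta_t)$ is one of these values and
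is at most $\varepsilon+\inf\cR$. It therefore equals $\inf\cR$.
\end{proof}

\end{document}
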